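# The Price of Type Consistency in Differentiable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying a player's loss by a positive constant changes neither its preferences nor the equilibria of the game. Fast algorithms for games nevertheless assume that all losses are measured in compatible units. Letcher et al. (2019) proposed making gradient adjustments *type-consistent* and asked what this buys. We determine what it costs.

The main result is that ignoring units squares the complexity. With the right units, a strongly monotone game with condition number $\kappa$ can be solved in $O(\kappa\log\frac1\varepsilon)$ queries. Every algorithm that is invariant to rescaling the individual losses needs $\Omega(\kappa^2\log\frac1\varepsilon)$ queries, even if it is randomized and sees the full Jacobian. For deterministic algorithms on potential games, $\sqrt\kappa$ likewise becomes $\kappa$. Both bounds are tight, and we also find the exact dependence on how uncertain the units are.

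## 1. Introduction

When a model is trained on several interacting losses, their relative scale is usually an accident of how they were written down. A discriminator's cross-entropy and an agent's reward have no common unit. Simultaneous gradient descent stacks their gradients into one vector regardless, and the standard convergence conditions are statements about that vector.

It is therefore natural to ask for algorithms that do not depend on the scale of any loss. Many exist, including Newton's method and idealized versions of RMSProp and Adam. This paper shows that no such algorithm matches the worst-case speed of an algorithm that is told the right units.

### 1.1 Background and problem description

Letcher et al. (2019) split the Jacobian of a game into symmetric and antisymmetric parts, $J=S+A$. They prove that symplectic gradient adjustment (SGA) converges locally to fixed points where $S\succeq0$ and $J$ is invertible.

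The splitting depends on units. Their Example 10, with losses $xy$ and $2xy$, has $A\ne0$, although halving the second loss gives a potential game. Their Appendix C repairs this for two-player quadratic games by normalizing each player's gradient with its own mixed second derivatives. The normalized gradients are unchanged when either loss is rescaled, and the spurious adjustment disappears.

We ask how far this can be taken. Suppose an $n$-player game is well conditioned after each loss is multiplied by some unknown positive weight. Can an algorithm infer enough about the weights, from gradients and Jacobians, to run as fast as if it knew them?

### 1.2 Outline and summary of main contributions

Let $\kappa$ be the condition number in the right units. The table gives the number of queries needed to reduce the distance to equilibrium by a factor $\varepsilon$, divided by $\log\frac1\varepsilon$.

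| | weights known | weights known within a factor $\rho\le\kappa$ | weights unknown, or algorithm type-consistent |
|---|---|---|---|
| strongly monotone games, randomized algorithms | $\kappa$ | $\kappa\rho$ | $\kappa^2$ |
| potential games, deterministic algorithms | $\sqrt\kappa$ | $\sqrt{\kappa\rho}$ | $\kappa$ |

The first column is classical. The lower bounds in the other two columns are our contribution. They match the upper bounds up to universal constants when $\varepsilon\le1/\kappa$, and up to a factor $\log\kappa$ otherwise.

**Games with unknown units.** Section 2 sets up the model and proves the upper bounds, which are simple. It then explains the obstruction: a player whose loss matters can be hidden among decoys that report the same gradient.

**General games.** Section 3 proves the first row (Theorem 5). The bound applies to every algorithm built from derivatives of the simultaneous gradient, including SGA, consensus optimization and Newton's method. It also shows that type-consistent algorithms cannot improve on the rate $1/\sqrt T$ in monotone games, where $1/T$ is otherwise achievable (Corollary 6).

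**Potential games.** Section 4 proves the second row (Theorem 9). Deterministic algorithms cannot be accelerated on weighted potential games.

### 1.3 Related work

Weights appear in the original definitions of both classes: diagonal strict concavity (Rosen, 1965) and weighted potential games (Monderer and Shapley, 1996). With known weights, the optimal rates are attained by extragradient (Korpelevich, 1976; Tseng, 1995) and accelerated gradient descent (Nesterov, 2004). Lower bounds of order $\kappa$ for games are given by Ibrahim et al. (2020), Azizian et al. (2020) and Zhang et al. (2022). To our knowledge, no larger lower bound was known for unknown weights.

Scale-free online learning is studied by Orabona and Pál (2018), and its limits against adversarial losses by Cutkosky and Boahen (2017). Tsuchiya et al. (2026) obtain scale-invariant dynamics with fast rates in finite games. Our results rule out an analogue that is invariant to each player's scale, measured in Euclidean distance, and uniform in the number of players.

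The closest problem in optimization is diagonal preconditioning. Jambulapati et al. (2020) show that Jacobi scaling at most squares the best attainable condition number, and that this is tight for that particular scaling. Kunstner et al. (2023) search for per-coordinate step sizes, losing a factor of order $\sqrt d$ in dimension $d$. Our upper bound uses the Jacobi argument. Our lower bounds show that, for unknown loss weights, no other algorithm does better.

The proofs borrow several tools. Revealing a chain one link per query goes back to Nemirovski and Yudin (1983). Hiding random directions behind a dead zone follows Woodworth and Srebro (2016) and Carmon et al. (2020). The filter in Section 3.1 is a smoothed play operator from hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). The rounding in Section 4.2 is in the style of Beck and Fiala (1981). The new ingredient is the chain of decoys.

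**Notation.** Unmarked norms are Euclidean or operator norms. Superscripts $w^1,w^2,\dots$ index queries.

## 2. Games with Unknown Units

A differentiable game has $n$ players with twice continuously differentiable losses $\ell_p(w)$. Player $p$ controls the block $w_p$ of $w=(w_1,\dots,w_n)$. The simultaneous gradient is $\xi=(\nabla_{w_1}\ell_1,\dots,\nabla_{w_n}\ell_n)$, with Jacobian $J=S+A$. For positive weights $\alpha$, we write $\xi^\alpha$ and $J^\alpha=S^\alpha+A^\alpha$ for the same objects in the game with losses $\alpha_p\ell_p$.

### 2.1 Weights, Queries and Type Consistency

**Definition 1 (well conditioned up to units).** Fix $0<\mu\le L$ and put $\kappa=L/\mu$. A game belongs to $\mathcal G_\rho$ if there are weights $\alpha_p\in[1/\rho,1]$ such that
$$S^\alpha(w)\succeq\mu I\quad\text{and}\quad\|J^\alpha(w)\|\le L\qquad\text{for all }w.$$
It belongs to $\mathcal P_\rho$ if in addition $A^\alpha\equiv0$. When $\rho=\infty$, any positive weights are allowed.

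Such a game has a unique fixed point $w^*$, which is its Nash equilibrium. When $\rho=1$, it is a stable fixed point in the sense of Letcher et al. (2019).

An algorithm knows $\mu$, $L$ and $\rho$, but not $\alpha$. A *query* at any point $w$ returns $\xi(w)$, $J(w)$, and all higher derivatives of $\xi$ that exist there. Computation between queries is unrestricted. The algorithm *succeeds* if its output satisfies
$$\|\hat w-w^*\|\le\varepsilon\|w^*\|,$$
so the origin plays the role of the starting point.

**Definition 2 (type consistency).** An algorithm is *type-consistent* if multiplying each loss by its own positive constant does not change the distribution of its queries and output.

The definition concerns only the units of the losses. Also requiring invariance to the units of the parameters would shrink the class of algorithms, so our lower bounds would still apply. A type-consistent algorithm has the same worst case on $\mathcal G_1$ as on $\mathcal G_\infty$, and the same on $\mathcal P_1$ as on $\mathcal P_\infty$.

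### 2.2 Ignoring or Normalizing the Units

We use two standard facts. Let a vector field be $\mu'$-strongly monotone and $L'$-Lipschitz in some inner product, and put $\kappa'=L'/\mu'$.

- Each extragradient iteration with step $1/(4L')$ multiplies the squared distance to the zero by at most $1-1/(4\kappa')$ (see Tseng, 1995).
- If the field is a gradient in that inner product, $t$ iterations of Nesterov's constant-momentum method multiply the squared distance by at most $(1+\kappa')(1-1/\sqrt{\kappa'})^t$ (Nesterov, 2004, Section 2.2).

Neither method needs to know the inner product.

**Proposition 1 (upper bounds).** *Let $\bar\rho=\min\{\rho,\kappa\}$. Deterministic algorithms succeed on $\mathcal G_\rho$ with $O(\kappa\bar\rho\log\frac{2\kappa}\varepsilon)$ queries, and on $\mathcal P_\rho$ with $O(\sqrt{\kappa\bar\rho}\log\frac{2\kappa}\varepsilon)$ queries. For $\rho\ge\kappa$ they can be taken to be type-consistent.*

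*Proof.* Suppose $\xi^\alpha=D\tilde\xi$, where $D$ is diagonal with entries in $[d_-,d_+]$. In the inner product $u^\top Dv$, the field $\tilde\xi$ is $(\mu/d_+)$-strongly monotone and $(L/d_-)$-Lipschitz. It is a gradient if $A^\alpha\equiv0$. Converting back to Euclidean distance loses a factor $\sqrt{d_+/d_-}$.

If $\rho<\kappa$, take $\tilde\xi=\xi$, so that $[d_-,d_+]=[1/\rho,1]$. Otherwise, let $h_p$ be the first diagonal entry of player $p$'s block of $J(0)$, and take $\tilde\xi_p=\xi_p/h_p$. This field does not depend on units, and $D$ has entries $\alpha_ph_p\in[\mu,L]$. In both cases apply the two facts above to $\tilde\xi$. ∎

Both strategies look wasteful. The first never tries to learn the weights, and the second uses a single measurement. The rest of the paper shows that they are optimal.

### 2.3 Hiding a Player among Decoys

**Example 1 (one carrier and $m$ decoys).** A *carrier* controls $x$ and $m$ *decoys* control $y_1,\dots,y_m$. With $y_0=0$, their gradients are
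$$\xi_x=x-y_m-1,\qquad \xi_j=\xi_x+(y_j-y_m)+18m\,(y_j-y_{j-1}).$$
The right weights turn out to be $1$ for the carrier and $\frac1{6m}$ for the decoys. The equilibrium is $x=1$, $y=0$. An algorithm that knows the weights sees one large gradient at the origin and moves the carrier.

Without the weights, it sees $m+1$ identical gradients. If it moves all players by the same amount, only the first decoy reports anything different. More generally, while $y_j=\dots=y_m=x$, the carrier and the decoys after the $j$-th all report $-1$. The decoys are thus exposed one at a time, and $x-y_m$ stays zero until all of them have been.

We will put about $\kappa$ copies of the example in series, using $x-y_m$ to switch on the next copy. The two lengths multiply in the running time, while the condition number is only of the order of the larger one. To prevent lucky guesses, each role is played by a large group.

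Both constructions use the following parameters. Given integers $k\ge m\ge1$ and $0<\varepsilon\le\frac1{16}$, set
$$q=1-\frac1{2k},\qquad b_0=k\Big\lfloor\log_2\frac1{8\varepsilon}\Big\rfloor,\qquad B=b_0+k,\qquad N=B(m+1).$$
Since $q^2/(1-q^2)\le k$ and $q^k\ge\frac12$,
$$\sum_{b=1}^Bq^{2b}\le k\qquad\text{and}\qquad\sum_{b=b_0+1}^Bq^{2b}\ge16\varepsilon^2k.\tag{1}$$

The players are divided into $B$ *pools*. Each pool has decoy roles $1,\dots,m$ and a carrier role $m+1$. We identify time $t=(b-1)m+j$ with the pair $(b,j)$, where $1\le j\le m$.

## 3. General Games

An algorithm that cannot tell two groups apart will make their averages nearly equal, but not exactly equal. The game must ignore these small differences. Simply thresholding $y_j-y_{j-1}$ would destroy monotonicity, so we use a filter that carries a value along the chain.

### 3.1 The Construction

Let $g$ be the convolution of $\max\{s,0\}$ with a smooth even probability density supported in $[-1,1]$. For $j\ge1$ put
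$$\psi_j(s)=g(s-2j)-g(-s-2j).$$
This smooth odd function vanishes for $|s|\le2j-1$ and equals $s-2j$ for $s\ge2j+1$. It satisfies $0\le\psi_j'\le1$ and $|s-\psi_j(s)|\le2j$ everywhere.

Given $y_1,\dots,y_{m+1}$ and a tolerance $\tau>0$, set $y_0=z_0=0$ and
$$z_j=z_{j-1}+\tau\,\psi_j\Big(\frac{y_j-z_{j-1}}\tau\Big),\qquad j=1,\dots,m+1.\tag{2}$$

**Lemma 2 (the filter).**

1. *$|y_j-z_j|\le2j\tau$ for all $j$.*
2. *If $0\le j\le m$ and $|y_i-y_j|\le\tau$ for all $i>j$, then $z_i=z_j$ for all $i>j$.*
3. *$|\partial z_j/\partial\tau|\le9m^2$ for all $j$.*

*Proof.* The first claim is the bound on $|s-\psi_j(s)|$.

For the second, $|y_i-z_j|\le(2j+1)\tau\le(2i-1)\tau$ for $i>j$. By induction on $i$, every later increment in (2) vanishes.

For the third, differentiating (2) gives
$$\partial_\tau z_j=(1-\psi_j'(s))\,\partial_\tau z_{j-1}+\psi_j(s)-s\psi_j'(s),$$
where $s$ is the argument of $\psi_j$. If $|s|\ge2j+1$, then $|\psi_j(s)-s\psi_j'(s)|=2j$. Otherwise both $\psi_j(s)$ and $s\psi_j'(s)$ lie between $0$ and $s$. Hence $|\partial_\tau z_j|\le\sum_{i=1}^{m+1}(2i+1)\le9m^2$. ∎

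Set
$$\delta=\frac{\varepsilon}{1500k^3\sqrt N},\qquad M=\Big\lceil\frac{20N^2}{\delta^2}\Big\rceil,\qquad\tau(w)=\delta\sqrt{1+\|w\|^2}.$$

Each pool contains $(m+1)M$ players, with one parameter each. The pools are public. Two things are hidden and drawn uniformly and independently: a sign $s_p\in\{\pm1\}$ for every player, and a partition of each pool $b$ into groups $G_{b,1},\dots,G_{b,m+1}$ of size $M$. Define
$$y_{b,j}=\frac1{\sqrt M}\sum_{p\in G_{b,j}}s_pw_p,\qquad x_b=y_{b,m+1}.$$
Thus $y=U^\top w$ for a matrix $U$ with $N$ orthonormal columns.

Apply (2) in each pool with tolerance $\tau(w)$ to obtain $z_{b,j}$. Put $u_b=z_{b,m+1}-z_{b,m}$ and $u_0=1$. The simultaneous gradient is
$$\xi(w)=w+Uc,\tag{3}$$
where
$$\begin{aligned}c_{b,m+1}&=-z_{b,m}-qu_{b-1},\\ c_{b,j}&=-z_{b,m}-qu_{b-1}+u_b+18m\,(z_{b,j}-z_{b,j-1})\qquad(j\le m).\end{aligned}$$
It arises from the smooth losses $\ell_p(w)=\int_0^{w_p}\xi_p(s,w_{-p})\,ds$. The weights are $\alpha_p=1$ for carriers and $\alpha_p=\beta:=\frac1{6m}$ for decoys.

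### 3.2 Conditioning

**Lemma 3 (the game in the right units).** *For every choice of signs and partitions,*
$$S^\alpha\succeq\frac1{24k}I\qquad\text{and}\qquad\|J^\alpha\|\le13.$$
*Let $\bar w$ be the point in the range of $U$ with $x_b=q^b$ and $y_{b,j}=0$ for $j\le m$. Then $\|w^*-\bar w\|\le\frac12\varepsilon\sqrt k$.*

*Proof.* The matrix $D=\operatorname{diag}(\alpha)$ is constant on groups, so it commutes with $UU^\top$. Therefore
$$\xi^\alpha(w)=D(I-UU^\top)w+U\Phi(y,\tau),$$
where $\Phi_{b,m+1}=x_b+c_{b,m+1}$ and $\Phi_{b,j}=\beta(y_{b,j}+c_{b,j})$ for $j\le m$. It follows that
$$J^\alpha=D(I-UU^\top)+U(\partial_y\Phi)U^\top+U(\partial_\tau\Phi)\nabla\tau^\top.\tag{4}$$
The first term acts on the orthogonal complement of the range of $U$, where its eigenvalues are $\beta$ and $1$. We bound the other two.

*Derivatives in one pool.* Fix $\tau$, and let dots denote derivatives in a direction $\dot y$. Drop the index $b$ and write $\Delta_j=\dot z_j-\dot z_{j-1}$. By (2), $\Delta_j=\theta_j(\dot y_j-\dot z_{j-1})$ with $\theta_j\in[0,1]$. So $\Delta_j(\dot y_j-\dot z_j)\ge0$. With $\zeta=\dot z_m$, this gives
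$$\sum_{j\le m}\Delta_j\dot y_j\ \ge\ \sum_{j\le m}\Delta_j\dot z_j\ =\ \tfrac12\zeta^2+\tfrac12\sum_{j\le m}\Delta_j^2.\tag{5}$$

Put $a=\dot x_b-\zeta$, $r=a-\dot u_b$ and $e=a-q\dot u_{b-1}$. Since $\dot u_b=\theta_{m+1}a$, we have $a^2\ge\dot u_b^2+r^2$. In these terms,
$$\dot\Phi_{m+1}=e,\qquad\dot\Phi_j=\beta(\dot y_j+e-r-\zeta)+3\Delta_j\quad(j\le m).\tag{6}$$

*Monotonicity.* The carrier contributes
$$\begin{aligned}\dot x_b\dot\Phi_{m+1}&=\tfrac12\big(a^2+e^2-q^2\dot u_{b-1}^2\big)+\zeta e\\&\ge\tfrac12\big(\dot u_b^2-q^2\dot u_{b-1}^2\big)+\tfrac12r^2+\tfrac14e^2-\zeta^2.\end{aligned}$$
By (5) and $\beta m=\frac16$, the decoys contribute
$$\begin{aligned}\sum_{j\le m}\dot y_j\dot\Phi_j&\ge\frac\beta2\sum_{j\le m}\dot y_j^2-\frac{\beta m}2(e-r-\zeta)^2+\frac32\zeta^2\\&\ge\frac\beta2\sum_{j\le m}\dot y_j^2-\frac14e^2-\frac14r^2+\frac54\zeta^2.\end{aligned}$$
Add the two and sum over pools, using $\dot u_0=0$ and $1-q^2\ge\frac1{2k}$:
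$$\langle\dot y,\dot\Phi\rangle\ge\sum_b\Big[\frac{\dot u_b^2}{4k}+\frac{r_b^2+\zeta_b^2}4+\frac1{12m}\sum_{j\le m}\dot y_{b,j}^2\Big]\ge\frac{\|\dot y\|^2}{12k}.$$
The last step uses $\dot x_b=\dot u_b+r_b+\zeta_b$ and $m\le k$.

*Operator norm.* Let $\|\dot y\|=1$, and take norms across all pools. By (5) and Cauchy–Schwarz, the vector of decoy increments $\Delta_{b,j}$ has norm at most $2$. Each $\zeta_b$ is a convex combination of $0,\dot y_{b,1},\dots,\dot y_{b,m}$, so $\|\zeta\|\le1$. Hence $\|a\|,\|r\|,\|\dot u\|\le2$ and $\|e\|\le4$. Now (6) gives
$$\|\dot\Phi\|\le4+\beta+7\beta\sqrt m+6\le12.$$

*Varying the tolerance.* By Lemma 2, each entry of $\partial_\tau\Phi$ is at most $62m^2$ in absolute value. Since $\|\nabla\tau\|\le\delta$, the last term of (4) has norm at most $62m^2\sqrt N\delta\le\frac1{24k}$. This proves both bounds on the Jacobian.

*The fixed point.* At $\bar w$ we have $z_{b,j}=0$ for $j\le m$, and $|u_b-q^b|\le4m\tau$ by Lemma 2. So every entry of $\Phi$ is at most $4m\tau$ in absolute value. By (1), $\tau(\bar w)\le\delta\sqrt{2k}$. Strong monotonicity yields
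$$\|w^*-\bar w\|\le24k\cdot4m\sqrt N\cdot\delta\sqrt{2k}\le\tfrac12\varepsilon\sqrt k.\qquad∎$$

### 3.3 What a Query Reveals

For $t=(b,j)$, let $\mathcal I_t$ consist of the signs in pools $1,\dots,b$, all groups in the pools before $b$, and the groups $G_{b,1},\dots,G_{b,j}$. Let $\mathcal I_0$ be empty. Call $w$ *$t$-blind* if
$$|y_{b,i}-y_{b,j}|<\tau(w)\ \text{ for all }i>j,\qquad|y_{b',i}|<\tau(w)\ \text{ for all }b'>b\text{ and all }i.\tag{7}$$

**Lemma 4 (one group per query).** *For any deterministic algorithm, with probability at least $\frac9{10}$ the query $w^t$ is $t$-blind for every $t\le b_0m$.*

*Proof.* Suppose $w$ is $t$-blind. By Lemma 2, $z_{b,i}=z_{b,j}$ for $i>j$, so $u_b=0$. The filter also vanishes in all later pools. Hence $c=0$ in later pools, and
$$c_{b,i}=-z_{b,j}-qu_{b-1}\qquad\text{for every }i>j,$$
including the carrier role $i=m+1$.

Let $\xi^{[t]}$ be the field obtained by making these substitutions in (3). It is determined by $\mathcal I_t$, because it does not read the unrevealed groups of pool $b$ and gives them all the same coefficient. The $t$-blind points form an open set, so $\xi$ and $\xi^{[t]}$ agree there together with all their derivatives.

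Consider the simulated run in which query $t$ is answered using $\xi^{[t]}$. In this run, $w^t$ is determined by $\mathcal I_{t-1}$. Condition on $\mathcal I_{t-1}$ and write $w=w^t$.

For $b'>b$, the signs are still independent and uniform, so $\mathbb E\,y_{b',i}^2\le\|w\|^2/M$.

In pool $b$, condition on the signs as well. The groups $G_{b,j},\dots,G_{b,m+1}$ form a uniform partition of the $P\ge2$ remaining players. For $i>j$, write
$$y_{b,i}-y_{b,j}=M^{-1/2}\sum_p\chi_ps_pw_p,$$
where the variables $\chi_p\in\{0,\pm1\}$ are exchangeable and sum to zero. If $v=\mathbb E\chi_p^2\le1$, then $\mathbb E\chi_p\chi_{p'}=-v/(P-1)$ for $p\ne p'$. Consequently
$$\mathbb E(y_{b,i}-y_{b,j})^2\le\frac vM\cdot\frac P{P-1}\|w\|^2\le\frac{2\|w\|^2}M.$$

By Chebyshev's inequality, each condition in (7) fails with probability at most $2/(M\delta^2)$. There are at most $N^2$ conditions over all $t\le b_0m$, so they all hold with probability at least $\frac9{10}$. On that event, the real and simulated runs coincide by induction on $t$. ∎

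### 3.4 The Lower Bound

**Theorem 5 (unknown units in general games).** *Let $\kappa\ge312$, $6\le\rho\le\infty$ and $\varepsilon\le\frac1{16}$. Put $k=\lfloor\kappa/312\rfloor$ and $m=\min\{k,\lfloor\rho/6\rfloor\}$. Every randomized algorithm that makes fewer than*
$$km\Big\lfloor\log_2\frac1{8\varepsilon}\Big\rfloor=\Omega\Big(\kappa\min\{\rho,\kappa\}\log\frac1\varepsilon\Big)$$
*queries fails with probability at least $\frac9{10}$ on some game in $\mathcal G_\rho$. The game has smooth losses and $\operatorname{poly}(\kappa/\varepsilon)$ players, each controlling one parameter.*

*Proof.* By Lemma 3, the games (3) belong to $\mathcal G_\rho$ after all losses are multiplied by the public constant $L/13$.

Fix the algorithm's random seed. Pad the run with extra queries so that its output $\hat w$ is query number $b_0m$. By Lemma 4, with probability at least $\frac9{10}$ we have $|x_b(\hat w)|<\tau(\hat w)$ for each of the $k$ pools $b>b_0$.

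Suppose that this holds and the algorithm succeeds. By (1) and Lemma 3, $\|w^*\|\le2\sqrt k$. Hence $\|\hat w-\bar w\|\le\frac52\varepsilon\sqrt k$, and in particular $\|\hat w\|\le2\sqrt k$. Comparing the carrier coordinates of the last $k$ pools gives
$$4\varepsilon\sqrt k\le\Big(\sum_{b>b_0}q^{2b}\Big)^{1/2}\le\|\hat w-\bar w\|+\sqrt k\,\tau(\hat w)\le\tfrac52\varepsilon\sqrt k+\sqrt5\,k\delta<4\varepsilon\sqrt k.$$
This is a contradiction. So for every seed, the algorithm fails with probability at least $\frac9{10}$ over the game. Averaging over seeds gives one fixed game on which it fails with that probability. ∎

**Corollary 6 (the price of type consistency).** *Consider any type-consistent randomized algorithm.*

1. *It needs $\Omega(\kappa^2\log\frac1\varepsilon)$ queries on $\mathcal G_1$, where extragradient needs $O(\kappa\log\frac1\varepsilon)$.*
2. *If it makes $T\ge1$ queries, there is a game with $S\succ0$ and $\|J\|\le L$ on which, with probability at least $\frac9{10}$,*
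$$\|\xi(\hat w)\|\ge\frac{c\,L\|w^*\|}{\sqrt T},$$
*where $c>0$ is a universal constant.*

*Proof.* Apply Theorem 5 with $\rho=\infty$, and replace each loss $\ell_p$ by $\alpha_p\ell_p$. The new game is in $\mathcal G_1$, and the algorithm behaves identically on it. This proves the first claim.

For the second, take $\varepsilon=\frac1{16}$ and $\kappa=312\lceil\sqrt{T+1}\,\rceil$, and use $\|\xi(\hat w)\|\ge\mu\|\hat w-w^*\|$. ∎

Anchored extragradient attains $\|\xi(\hat w)\|=O(L\|w^*\|/T)$ in monotone games (Yoon and Ryu, 2021). By the corollary, no type-consistent variant of it keeps that guarantee.

## 4. Potential Games

The games of Section 3 have $A^\alpha\ne0$. In a weighted potential game, influence must run both ways: if a group's gradient depends on a variable, that variable's gradient depends on the group, in proportion to the hidden weights. We therefore replace the filter by an adversary that balances the groups exactly. This is why the section concerns deterministic algorithms.

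### 4.1 The Construction

Now let $M=\lceil144kN^2/\varepsilon^2\rceil$. Each pool has $(m^2+1)M$ players. Player $p$ controls $w_p\in\mathbb R^N$ and has a hidden unit vector $e_p$.

Decoy roles have size $M_j=mM$ and weight $\beta_j=1/m^2$. The carrier role has size $M_{m+1}=M$ and weight $\beta_{m+1}=1$.

Membership may be fractional. Each pool has a table $\pi_{p,j}\ge0$ whose rows sum to $1$ and whose $j$-th column sums to $M_j$. Put
$$\alpha_p=\sum_j\beta_j\pi_{p,j}\in[m^{-2},1],\qquad y_{b,j}=\frac1{M_j}\sum_{p\in\text{pool }b}\pi_{p,j}\langle e_p,w_p\rangle.$$
As before, $x_b=y_{b,m+1}$ and $y_{b,0}=0$. Define
$$u_0=1,\qquad u_b=x_b-y_{b,m},\qquad f_b=x_b+\frac1m\sum_{j\le m}y_{b,j}-qu_{b-1},$$
and set $f_{B+1}=0$. The losses are $\ell_p=\phi/\alpha_p$, where $\phi$ is the quadratic potential
$$\phi(w)=\frac12\sum_{b,j}\beta_j\sum_{p\in\text{pool }b}\pi_{p,j}\|w_p-y_{b,j}e_p\|^2+\frac M2\sum_b\Big[f_b^2+m\sum_{j\le m}(y_{b,j}-y_{b,j-1})^2\Big].$$

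The first sum is stationary in each $y_{b,j}$, since $y_{b,j}$ is the corresponding mean. Differentiating therefore gives, for $p$ in pool $b$,
$$\xi_p(w)=w_p+e_p\sum_j\frac{\beta_j\pi_{p,j}}{\alpha_p}\,c_{b,j},\tag{8}$$
where
$$c_{b,j}=f_b-y_{b,j}+\begin{cases}m^2(2y_{b,j}-y_{b,j-1}-y_{b,j+1})&j<m,\\ m^2(y_{b,m}-y_{b,m-1})+mqf_{b+1}&j=m,\\ -qf_{b+1}&j=m+1.\end{cases}$$

**Lemma 7 (the potential is well conditioned).** *For all tables and unit vectors, $\frac1{21k^2}I\preceq\nabla^2\phi\preceq12I$.*

*Proof.* Compute $y$ and $f$ from a direction $v$, with $u_0$ replaced by $0$. Write
$$Y=m\sum_{b,\,j\le m}y_{b,j}^2,\qquad E=m\sum_{b,\,j\le m}(y_{b,j}-y_{b,j-1})^2,\qquad V_{b,j}=\sum_p\pi_{p,j}\|v_p-y_{b,j}e_p\|^2.$$
Then
$$\|v\|^2=\sum V_{b,j}+M(\|x\|^2+Y),\qquad v^\top\nabla^2\phi\,v=\sum\beta_jV_{b,j}+M(\|f\|^2+E).$$
Since $k^{-2}\le\beta_j\le1$, it suffices to compare the two bracketed terms.

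For the upper bound, $E\le4Y$ and $\|f\|\le2\|x\|+2\sqrt Y$. So $\|f\|^2+E\le12(\|x\|^2+Y)$.

For the lower bound, Cauchy–Schwarz gives $\sum_b\max_{j\le m}y_{b,j}^2\le E$. Hence $Y\le m^2E$ and $(1-q)\|x\|\le\|f\|+2\sqrt E$. The latter implies $\|x\|^2\le20k^2(\|f\|^2+E)$. Adding the bounds on $Y$ and $\|x\|^2$ finishes the proof. ∎

### 4.2 Assigning Roles Online

Call a player *mixed* if its row of the table has more than one nonzero entry.

**Lemma 8 (a resisting oracle).** *An adversary can answer adaptive queries for $\xi(w^1),\dots,\xi(w^{Bm})$ so that all answers agree with one game of the form (8), in which:*

1. *at most $N^2$ players are mixed;*
2. *$\langle e_p,w_p^t\rangle=0$ whenever $t=(b,j)$ and $p$ belongs to a pool after $b$.*

*Proof.* Call a row *$j$-flat* if its entries in columns $j,\dots,m+1$ are proportional to $(M_j,\dots,M_{m+1})$.

On receiving $w^t$ with $t=(b,1)$, the adversary opens pool $b$. It chooses each $e_p$ in the pool orthogonal to $w_p^1,\dots,w_p^t$, which is possible because $t<N$. This ensures the second claim. It makes every row $1$-flat and places the whole pool in a set $R$ of unassigned players.

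The following invariant holds when step $t=(b,j)$ begins: every row of pool $b$ is $j$-flat, and the rows in $R$ vanish before column $j$. Rows in $R$ therefore have $j$-th entry
$$\lambda=\frac{M_j}{M_j+\dots+M_{m+1}}.$$

*Updating the table.* Consider the polytope of vectors $\gamma\in[0,1]^R$ satisfying
$$\sum_{p\in R}(\gamma_p-\lambda)=0,\qquad\sum_{p\in R}(\gamma_p-\lambda)\langle e_p,w_p^s\rangle=0\quad(s\le t).$$
It contains the constant vector $\lambda$. Choose a vertex $\gamma$, which has at most $t+1\le N$ fractional entries.

For $p\in R$, set $\pi_{p,j}=\gamma_p$ and spread $1-\gamma_p$ proportionally over the later columns. Keep in $R$ only the players with $\gamma_p=0$. Rows outside $R$ are never changed again.

The update restores the invariant for $j+1$. It also preserves the column sums and every value $y_{b,i}(w^s)$ with $s\le t$. After step $(b,m)$, the players left in $R$ are pure carriers. A player is mixed only if it received a fractional $\gamma_p$, so at most $Bm\cdot N\le N^2$ are mixed.

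*Answering the query.* Before the update all rows were $j$-flat, so $y_{b,j}=\dots=y_{b,m+1}$ at $w^t$. This remains true in the final game, where also $y_{b',i}(w^t)=0$ for $b'>b$. Thus $f_{b+1}=0$, the coefficients $c$ vanish in later pools, and
$$c_{b,i}=f_b-y_{b,j}\qquad\text{for all }i>j.$$
All coefficients at $w^t$ are therefore already determined.

It remains to evaluate (8). Players in earlier pools, and players of pool $b$ outside $R$, have their final rows. The final row of a player in $R$ is supported on columns $i>j$, where $c_{b,i}$ is constant, so (8) does not depend on that row. In later pools $\xi_p=w_p$. The adversary can thus report the value of $\xi(w^t)$ in the final game. ∎

### 4.3 The Lower Bound

**Theorem 9 (unknown units in potential games).** *Let $\kappa\ge312$, $1\le\rho\le\infty$ and $\varepsilon\le\frac1{16}$. Put $k=\lfloor\sqrt{\kappa/312}\rfloor$ and $m=\min\{k,\lfloor\sqrt\rho\rfloor\}$. Every deterministic algorithm that makes fewer than*
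$$km\Big\lfloor\log_2\frac1{8\varepsilon}\Big\rfloor=\Omega\Big(\sqrt{\kappa\min\{\rho,\kappa\}}\,\log\frac1\varepsilon\Big)$$
*queries fails on some game in $\mathcal P_\rho$ with $\operatorname{poly}(\kappa/\varepsilon)$ parameters. If the algorithm uses only values of $\xi$, the game can be taken to be quadratic.*

*Proof.* Answer the queries for $\xi$ by Lemma 8. Always report $J=I$, and report that all higher derivatives vanish. Treat the output as one more query, and then finish the construction with arbitrary queries. We first show that the algorithm fails on the resulting quadratic game. We then modify that game to agree with the reported derivatives.

*Locating the fixed point.* Let $\bar w_p=q^be_p$ for pure carriers in pool $b$, and $\bar w_p=0$ for all other players. Let $\nu_b$ be the carrier membership held by mixed players in pool $b$. Then $\nu_b\le M$ and $\sum_b\nu_b\le N^2$.

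At $\bar w$, all decoy means vanish and $x_b=q^b(1-\nu_b/M)$. The first sum in $\phi$ is at most $\frac12\sum\nu_b$, as one sees by replacing each mean $x_b$ with $q^b$. The second is at most $2\sum\nu_b^2/M$. So $\phi(\bar w)\le3N^2$. Since $\phi\ge0$, Lemma 7 gives
$$\|w^*-\bar w\|\le12kN\le\varepsilon\sqrt{kM}.$$
By (1), $\|w^*\|\le2\sqrt{kM}$.

For $t\le b_0m$, the second claim of Lemma 8 and (1) give
$$\|w^t-\bar w\|\ge4\varepsilon\sqrt{k(M-N^2)}>3\varepsilon\sqrt{kM}.$$
Hence $\|w^t-w^*\|>\varepsilon\|w^*\|$ for all of the algorithm's queries and for its output.

*Matching the derivatives.* Choose $r_0>0$ so that the closed balls of radius $r_0$ around the algorithm's distinct query points are disjoint and avoid $w^*$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\chi(r)=\chi_0\big(\Lambda^{-1}\log(r_0/r)\big),\qquad\chi(0)=1.$$
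With $D$ the diagonal matrix of weights, define
$$\tilde\phi(w)=\phi(w)+\frac12\sum_{v}\chi(\|w-v\|)\,(w-v)^\top(D-\nabla^2\phi)(w-v),$$
where $v$ runs over those query points.

Near each $v$, the game with losses $\tilde\phi/\alpha_p$ has simultaneous gradient $\xi(v)+(w-v)$, exactly as reported. Also $\nabla\tilde\phi(w^*)=0$.

Both $r|\chi'(r)|$ and $r^2|\chi''(r)|$ are $O(1/\Lambda)$, uniformly in $r$. So in each ball,
$$\nabla^2\tilde\phi=(1-\chi)\nabla^2\phi+\chi D+O(1/\Lambda).$$
For large $\Lambda$, this lies between $\frac1{24k^2}I$ and $13I$. Multiplying all losses by the public constant $L/13$ puts both the quadratic game and the modified game in $\mathcal P_\rho$. ∎

As in Corollary 6, it follows that deterministic type-consistent algorithms need $\Omega(\kappa\log\frac1\varepsilon)$ queries even on the exact potential games $\mathcal P_1$.

## 5. Discussion

In the right units, plain simultaneous gradient descent takes $O(\kappa^2\log\frac1\varepsilon)$ steps on strongly monotone games and $O(\kappa\log\frac1\varepsilon)$ on potential games. Extragradient and momentum replace these powers of $\kappa$ by their square roots. Type consistency gives back exactly that gain. In the worst case, the relative importance of the losses has to be supplied by whoever designs the game.

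**The number of players.** The decomposition of Letcher et al. (2019) applies in the same way to any number of players, but the cost of unknown units does depend on that number. After the normalization in Proposition 1, every weight lies in $[\mu,L]$. One can guess each weight within a factor of two, run extragradient to accuracy $\varepsilon/\kappa^2$ for every combination of guesses, and keep the output with the smallest $\|\tilde\xi\|$. This type-consistent procedure uses $O\big((1+\log_2\kappa)^n\,\kappa\log\frac{2\kappa}\varepsilon\big)$ queries. Type consistency is therefore nearly free for two players, the setting in which it was proposed. Our constructions use polynomially many players, and we have not optimized the polynomial.

**Open questions.** Theorem 9 does not cover randomized algorithms, which may be able to exploit the symmetry of the weighted Jacobian. Neither theorem imposes a fixed Lipschitz constant on the Jacobian. Finally, our queries return derivatives of $\xi$ but not the values of the losses. It would be useful to know whether any of these changes allows the units to be learned cheaply.
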